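# Optimal Detection Thresholds against Attackers That Can Pause

Claude

*Autonomous unpublished manuscript*

**Abstract.** An anomaly detector in a cyber-physical system can be given a different threshold at each time of day. Ghafouri et al. showed that the schedule which best trades damage against false alarms and reconfigurations can be computed in polynomial time. Their attacker, once started, runs at full strength until it is caught. However, a CUSUM statistic decays while an attack is suspended, so an attacker can pause or throttle and then resume when damage is high.

In this paper, we solve the threshold selection game against such an attacker. We keep the deterministic detector model and the defender's costs, and we let the attacker choose an intensity in $[0,1]$ at each of $T$ timesteps. Damage and the detector's input are linear in the intensity. First, if the attacker must remain undetected, we compute an optimal schedule over a threshold set $\Delta$ in $O(T^2|\Delta|)$ time. In this case, when threshold changes are free, the detector needs to be tightened only at the last timestep and at timesteps where damage is about to *fall*. Second, if the attacker may both pause and accept detection, the problem is NP-hard for every fixed positive decay rate, although either ability alone leaves it polynomial. Third, we give a fully polynomial-time approximation scheme for this general case.

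## 1 Introduction

The harm that an intruder can do to a water network or a power grid depends on the load, and the load changes through the day. It is therefore natural to vary the sensitivity of an anomaly detector over time. Ghafouri, Abbas, Laszka, Vorobeychik, and Koutsoukos [1] formulated this as a Stackelberg game. The defender commits to a threshold schedule and pays for false alarms and threshold changes. The attacker picks a starting time and causes damage until it is detected. They computed an optimal schedule in $O(T^4|\Delta|^2)$ time, where $T$ is the horizon and $\Delta$ is the set of detector settings.

That analysis treats an attacker who never stops as the worst case. For the CUSUM detector that motivates the model, it is not. The statistic drifts downward under normal behavior, so an attacker can rest in cheap hours and recover room for expensive ones. Attacks of this kind are well known against fixed thresholds [3,4,5]. We ask what they do to the scheduling problem: *which adaptive thresholds are optimal when the attacker can pause, and can they still be computed?*

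We add one parameter to the model of [1], the rate $\rho>0$ at which the statistic decays. As in [1], detection is deterministic and the schedule is known to the attacker. The attacker now chooses an intensity in $[0,1]$ at every timestep, and damage is proportional to intensity. A schedule that is optimal in the sense of [1] can then be worse than the true optimum by a factor arbitrarily close to $1+1/\rho$. This is the worst-case factor for simply using the least sensitive threshold all day (Proposition 1).

The complexity of the problem depends on whether the attacker is willing to be caught:

| Attacker | May pause | May accept detection | Optimal adaptive threshold |
|---|---|---|---|
| Uninterrupted | no | yes | polynomial time [1] |
| Covert | yes | no | $O(T^2\lvert\Delta\rvert)$ time (Theorem 1) |
| Unrestricted | yes | yes | NP-hard (Theorem 3), with a fully polynomial-time approximation scheme (Theorem 4, Corollary 2) |

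The covert case also changes the design rule. The guidance in [1] is to tighten the detector when damage is high. We show that, with free threshold changes, some optimal schedule uses the least sensitive threshold at every timestep before the last at which damage is about to rise or stay level, however high it is (Theorem 2).

The approximation scheme is our main technical result. An unrestricted attacker takes the best of $T$ linear programs, one for each time at which it might be caught. We construct a single certificate that gives the exact values of all these programs at once. The certificate has a tree structure, so the defender can optimize over schedules and certificates together.

Section 2 describes the system, and Section 3 defines the game. Section 4 contains the algorithms and the hardness proof, and Section 5 works through an example. Section 6 reviews earlier work, and Section 7 concludes.

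## 2 System Model

Table 1 collects the notation. All input numbers are rational, running times count arithmetic operations, and $a^+=\max\{a,0\}$.

**Table 1.** List of Symbols

| Symbol | Description |
|---|---|
| $\mathcal D(k)$ | damage of a full-strength attack at timestep $k$ |
| $\bar{\mathcal D}(n)$, $\mathcal D_{\max}$ | $\sum_{k\le n}\mathcal D(k)$ and $\max_k\mathcal D(k)$ |
| $x_k$ | attack intensity at timestep $k$ |
| $\rho$, $\beta$ | decay rate of the statistic, and $\beta=\rho/(1+\rho)$ |
| $\Delta$, $\eta_{\max}$ | set of available thresholds, and its largest element |
| $f(\eta)$ | false-alarm cost per timestep at threshold $\eta$ |
| $C_d$ | cost of one threshold change |
| $TC(\boldsymbol\eta)$ | total cost of false alarms and threshold changes |
| $\mathcal P_{\rm cov}(\boldsymbol\eta)$, $\mathcal P(\boldsymbol\eta)$ | best payoffs of the covert and unrestricted attackers |

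### 2.1 Attack Model

The horizon is $\{1,\dots,T\}$. The damage function $\mathcal D$ is nonnegative and not identically zero.

**Definition 1 (Attack).** An attack is a vector $\boldsymbol x\in[0,1]^T$. It causes damage $\mathcal D(k)x_k$ at each timestep $k$, up to and including the timestep at which it is detected.

The intensity $x_k$ can be read as the fraction of the timestep during which the attack is active, or as its magnitude relative to full strength. An attack is *uninterrupted* if $x_k=0$ before some starting time $k_a$ and $x_k=1$ from then on.

### 2.2 Detector

We use the CUSUM statistic with increments replaced by their means. Units are chosen so that the mean increment is $1$ under a full-strength attack and $-\rho<0$ under normal behavior:

$$S(0)=0,\qquad S(k)=\big(S(k-1)+(1+\rho)x_k-\rho\big)^+ . \tag{1}$$

**Definition 2 (Detection Time).** Given thresholds $\eta_1,\dots,\eta_T\ge0$, an attack is detected at the first timestep $\sigma$ with $S(\sigma)>\eta_\sigma$. If there is no such timestep, the attack is *covert*, and we set $\sigma=T$.

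An uninterrupted attack has $S(k)=k-k_a+1$ for $k\ge k_a$. It is therefore detected at the first $k$ with $\lfloor\eta_k\rfloor\le k-k_a$. This is exactly the detection rule of [1] with delay $\delta(\eta)=\lfloor\eta\rfloor$, whatever the value of $\rho$.

Thresholds come from a finite set $\Delta$ of nonnegative numbers. Using threshold $\eta$ for one timestep costs $f(\eta)=C\cdot FP(\eta)$, where $C\ge0$ is the cost of a false alarm and the false-positive rate $FP$ is nonincreasing.

## 3 Problem Statement

### 3.1 The Game

**Strategic Choices.** The defender commits to an adaptive threshold, or *schedule*, $\boldsymbol\eta\in\Delta^T$. The attacker observes it and chooses $\boldsymbol x$.

**Defender's Loss and Attacker's Payoff.** The attacker's payoff is $\sum_{k\le\sigma}\mathcal D(k)x_k$. The defender's loss is this payoff plus

$$TC(\boldsymbol\eta)=\sum_{k=1}^Tf(\eta_k)+C_d\cdot\big|\{k<T:\eta_k\ne\eta_{k+1}\}\big|,\qquad C_d\ge0 .$$

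**Best-Response Attack and Optimal Adaptive Threshold.** A *covert attacker* may use only covert attacks, while an *unrestricted attacker* may use any attack. Let $V_n$ be the largest value of $\sum_{k\le n}\mathcal D(k)x_k$ subject to $S(k)\le\eta_k$ for all $k\le n$, with $V_0=0$. The best-response payoffs are

$$\mathcal P_{\rm cov}(\boldsymbol\eta)=V_T,\qquad \mathcal P(\boldsymbol\eta)=\max_{0\le n<T}\big(V_n+\mathcal D(n+1)\big). \tag{2}$$

For the second formula, note that every attack is undetected through $\sigma-1$. Conversely, an attack that is undetected through $n$ can take full damage at $n+1$.

**Definition 3 (Optimal Adaptive Threshold).** A schedule is optimal against the covert attacker if it minimizes $\mathcal L_{\rm cov}=TC+\mathcal P_{\rm cov}$. It is optimal against the unrestricted attacker if it minimizes $\mathcal L=TC+\mathcal P$. We write $\mathcal L^*$ for the minimum of $\mathcal L$.

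### 3.2 The Cost of Ignoring Pauses

**Proposition 1.** *Fix $\rho>0$, and consider either the covert or the unrestricted attacker. The constant schedule $\eta_{\max}$ always has loss at most $1+1/\rho$ times the optimum. For every $\varepsilon>0$, there is an instance in which the unique optimal schedule against uninterrupted attacks has loss at least $1+1/\rho-\varepsilon$ times the optimum.*

*Proof.* The attack $x_k\equiv\beta$ keeps $S$ at zero, so every schedule has loss at least $Tf(\eta_{\max})+\beta\bar{\mathcal D}(T)$. The constant schedule $\eta_{\max}$ has loss at most $Tf(\eta_{\max})+\bar{\mathcal D}(T)$. Since $1/\beta=1+1/\rho$, the first claim follows.

For the second claim, take $r$ timesteps of damage $1$, each followed by $\lceil1/\rho\rceil$ timesteps of damage $0$. Let $\Delta=\{0,1\}$, $f(0)=1/T$, $f(1)=0$, and $C_d=0$.

The constant schedule $1$ costs nothing and limits uninterrupted attacks to two timesteps, hence to payoff $1$. Every other schedule has positive cost and also concedes payoff at least $1$. So the constant schedule $1$ is the unique optimum against uninterrupted attacks.

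Against this schedule, attacking exactly at the $r$ damaging timesteps is covert and has payoff $r$. The constant schedule $0$ forces $x_k\le\beta$ before detection, so its loss is at most $\beta r+2$. The ratio $r/(\beta r+2)$ tends to $1/\beta$. ∎

## 4 Selection of Optimal Thresholds

We first give a formula for the attacker's payoff. We then treat the covert attacker and the unrestricted attacker in turn.

### 4.1 Best-Response Attack

Let $\theta_1<\dots<\theta_K$ be the distinct positive values of $\mathcal D$, so that $K\le T$. Put $\theta_0=0$ and $\Theta=\{\theta_0,\dots,\theta_K\}$. For each *level* $\ell\in\{1,\dots,K\}$, define

$$w_\ell=\frac{\theta_\ell-\theta_{\ell-1}}{1+\rho},\qquad u_\ell(k)=(1+\rho)\,\mathbf 1[\mathcal D(k)\ge\theta_\ell].$$

Then $\mathcal D(k)=\sum_\ell w_\ell u_\ell(k)$. At level $\ell$, we run the statistic as if the attacker struck whenever $\mathcal D(k)\ge\theta_\ell$, and we cut off whatever exceeds the threshold. Formally, $s_\ell(0)=0$ and

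$$q_\ell(k)=\big(s_\ell(k-1)+u_\ell(k)-\rho\big)^+,\qquad s_\ell(k)=\min\{q_\ell(k),\eta_k\},\qquad o_\ell(k)=q_\ell(k)-s_\ell(k).$$

We call $o_\ell(k)$ the *overflow*. By induction on $k$, both $q_\ell(k)$ and $s_\ell(k)$ are nonincreasing in $\ell$. The decay removes $e_\ell(k)=\min\{\rho,\ s_\ell(k-1)+u_\ell(k)\}\ge0$ at timestep $k$, so

$$\sum_{k\le n}o_\ell(k)=\sum_{k\le n}u_\ell(k)-\sum_{k\le n}e_\ell(k)-s_\ell(n). \tag{3}$$

**Lemma 1.** *For every $n$, we have $V_n=\bar{\mathcal D}(n)-\sum_{k\le n}\sum_\ell w_\ell\,o_\ell(k)$.*

*Proof.* Denote the right-hand side by $B_n$. For $v\ge0$, let $\Phi_k(v)$ be defined like $V_k$, with the additional constraint $S(k)\le v$. We prove by induction on $k$ that

$$\Phi_k(v)=B_k-\sum_\ell w_\ell\,(s_\ell(k)-v)^+ . \tag{4}$$

Taking $v$ large then gives the lemma. The case $k=0$ is immediate. For $k\ge1$, both sides of (4) are constant for $v\ge\eta_k$, so we may assume $v\le\eta_k$.

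Write $a=(1+\rho)x_k$. The condition $S(k)\le v$ is equivalent to $S(k-1)\le v+\rho-a$. Hence

$$\Phi_k(v)=\max_{0\le a\le\min\{1+\rho,\,v+\rho\}}\ \frac{\mathcal D(k)\,a}{1+\rho}+\Phi_{k-1}(v+\rho-a).$$

Let $\mathcal D(k)=\theta_m$, and put $r_\ell=v+\rho-s_\ell(k-1)$, which is nondecreasing in $\ell$. By the induction hypothesis, the expression being maximized equals

$$B_{k-1}+\sum_{\ell\le m}w_\ell\min\{a,r_\ell\}+\sum_{\ell>m}w_\ell\min\{0,r_\ell-a\}.$$

The term of level $\ell$ is at most $w_\ell\min\{u_\ell(k),r_\ell\}$. By the monotonicity of $r_\ell$, all these bounds are attained at the feasible point $a=\min\{1+\rho,r_m^+\}$, or at $a=0$ if $m=0$. Finally, since $0\le v\le\eta_k$,

$$\min\{u_\ell(k),r_\ell\}=u_\ell(k)-(q_\ell(k)-v)^+=u_\ell(k)-o_\ell(k)-(s_\ell(k)-v)^+ .$$

Summing with weights $w_\ell$ gives (4). ∎

In particular, both payoffs in (2) can be evaluated in $O(T^2)$ time.

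### 4.2 Covert Attacker

Linear programming duality turns the covert attacker's maximization into a minimization, which the defender can merge with its own. Define $g_k(\lambda)=(\mathcal D(k)-\lambda)^++\beta\lambda$.

**Lemma 2.** *With the convention $\lambda_{T+1}=0$,*

$$\mathcal P_{\rm cov}(\boldsymbol\eta)=\min_{\boldsymbol\lambda\in\Theta^T}\ \sum_{k=1}^T\Big(g_k(\lambda_k)+\frac{\eta_k(\lambda_k-\lambda_{k+1})^+}{1+\rho}\Big). \tag{5}$$

*Proof.* Consider maximizing $\sum_k\mathcal D(k)x_k$ over $0\le x_k\le1$ and $0\le S_k\le\eta_k$, subject to $S_k\ge S_{k-1}+(1+\rho)x_k-\rho$, where $S_0=0$. The statistic (1) is the smallest nonnegative solution of these inequalities, so the value of this program is $V_T$. With multipliers $\lambda_k/(1+\rho)\ge0$, the Lagrangian is

$$\sum_k\Big((\mathcal D(k)-\lambda_k)x_k+\beta\lambda_k+\frac{S_k(\lambda_k-\lambda_{k+1})}{1+\rho}\Big).$$

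Maximizing over the bounds on $x_k$ and $S_k$ and applying strong duality gives (5), with the minimum taken over all $\boldsymbol\lambda\ge0$.

Suppose that a minimizer takes a value $v\notin\Theta$, and move all coordinates equal to $v$ together. Let $U$ consist of $\Theta$ and the other values taken by $\boldsymbol\lambda$. The objective is affine in $v$ between consecutive elements of $U$, and it is nondecreasing above the largest one. So we can move $v$ into $U$ without increasing the objective. This reduces the number of distinct values outside $\Theta$, and repeating it gives a minimizer in $\Theta^T$. ∎

**Algorithm 1.** Optimal Thresholds against the Covert Attacker

1. For all $\eta\in\Delta$, set $G_{T+1}(0,\eta)=0$, and set $G_{T+1}(\lambda,\eta)=\infty$ for $\lambda\in\Theta\setminus\{0\}$.
2. For $k=T,\dots,1$, compute the following for all $\lambda\in\Theta$ and $\eta\in\Delta$:

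$$F_k(\lambda,\eta)=f(\eta)+g_k(\lambda)+\min_{\lambda'\in\Theta}\Big\{\frac{\eta(\lambda-\lambda')^+}{1+\rho}+G_{k+1}(\lambda',\eta)\Big\},$$

$$G_k(\lambda,\eta)=\min\Big\{F_k(\lambda,\eta),\ C_d+\min_{\eta'\in\Delta}F_k(\lambda,\eta')\Big\}.$$

3. Start at a minimizer of $F_1$, follow the minimizing choices, and return the thresholds encountered.

**Theorem 1.** *Algorithm 1 computes an optimal schedule against the covert attacker in $O(T^2|\Delta|)$ time.*

*Proof.* By Lemma 2, the optimal loss is the minimum, jointly over $\boldsymbol\eta$ and $\boldsymbol\lambda$, of $TC(\boldsymbol\eta)$ plus the sum in (5). By backward induction, $F_k(\lambda,\eta)$ is the least contribution of timesteps $k,\dots,T$ given $\lambda_k=\lambda$ and $\eta_k=\eta$. Likewise, $G_k(\lambda,\eta)$ is the least contribution given $\lambda_k=\lambda$ and $\eta_{k-1}=\eta$, including a possible threshold change into timestep $k$. This proves optimality.

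For fixed $k$ and $\eta$, the minimum over $\lambda'\ge\lambda$ is a suffix minimum of $G_{k+1}(\cdot,\eta)$. The minimum over $\lambda'\le\lambda$ is obtained from a prefix minimum of $G_{k+1}(\lambda',\eta)-\eta\lambda'/(1+\rho)$. The minimum over $\eta'$ is computed once for each $\lambda$. Each timestep therefore takes $O(K|\Delta|)$ time. ∎

In (5), a threshold matters only where the multiplier drops. We now show that such drops are needed only where the damage drops.

**Theorem 2.** *If $C_d=0$, then some optimal schedule against the covert attacker has $\eta_k=\eta_{\max}$ at every $k<T$ with $\mathcal D(k)\le\mathcal D(k+1)$.*

*Proof.* Let

$$\varphi(t)=\min_{\eta\in\Delta}\Big\{f(\eta)-f(\eta_{\max})+\frac{\eta\,t^+}{1+\rho}\Big\}.$$

This function vanishes for $t\le0$, and it is concave and nondecreasing for $t\ge0$. Hence $\varphi(t+t')\le\varphi(t)+\varphi(t')$ for all real $t$ and $t'$. By Lemma 2, the optimal loss is $Tf(\eta_{\max})$ plus the minimum over $\Theta^T$ of

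$$J(\boldsymbol\lambda)=\sum_kg_k(\lambda_k)+\sum_k\varphi(\lambda_k-\lambda_{k+1}).$$

Choose a minimizer $\boldsymbol\lambda$ for which $\sum_k\lambda_k$ is largest. Suppose that $\lambda_k>\lambda_{k+1}$ and $\mathcal D(k)\le\mathcal D(k+1)$ for some $k<T$. Form $\boldsymbol\lambda'$ by raising coordinate $k+1$ to $\lambda_k$, and form $\boldsymbol\lambda''$ by lowering coordinate $k$ to $\lambda_{k+1}$.

By subadditivity and nonnegativity of $\varphi$, neither change increases the second sum in $J$. The two changes to the first sum add up to

$$\big[g_{k+1}(\lambda_k)-g_{k+1}(\lambda_{k+1})\big]-\big[g_k(\lambda_k)-g_k(\lambda_{k+1})\big].$$

This is at most zero, because $(d-\lambda_k)^+-(d-\lambda_{k+1})^+$ is nonincreasing in $d$. Thus $J(\boldsymbol\lambda')+J(\boldsymbol\lambda'')\le2J(\boldsymbol\lambda)$. So $\boldsymbol\lambda'$ is also a minimizer, which contradicts the choice of $\boldsymbol\lambda$.

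It follows that $\lambda_k\le\lambda_{k+1}$ at every timestep named in the theorem. At those timesteps, $\eta_{\max}$ attains the minimum that defines $\varphi(\lambda_k-\lambda_{k+1})$. Choosing a minimizing threshold at each remaining timestep gives an optimal schedule. ∎

Informally, while damage is rising, the attacker has its own reason to keep the statistic low. When damage is about to fall, it would like to run the statistic up and let it decay in cheaper hours. A tight threshold prevents this.

Algorithm 1 also has a guarantee against the unrestricted attacker, with an error bound that does not depend on the horizon.

**Corollary 1.** *The schedule returned by Algorithm 1 satisfies $\mathcal L(\boldsymbol\eta)\le\mathcal L^*+\big(1+\frac{\eta_{\max}}{1+\rho}\big)\mathcal D_{\max}$.*

*Proof.* Lemma 1 and (3) give $V_n=\sum_\ell w_\ell\big(s_\ell(n)+\sum_{k\le n}e_\ell(k)\big)$. We have $e_\ell(k)\ge0$, $0\le s_\ell(n)\le\eta_{\max}$, and $\sum_\ell w_\ell=\mathcal D_{\max}/(1+\rho)$. Hence $V_n\le V_T+\eta_{\max}\mathcal D_{\max}/(1+\rho)$. By (2), for every schedule, $\mathcal L-\mathcal L_{\rm cov}$ lies between $0$ and the stated error. The claim follows from Theorem 1. ∎

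### 4.3 Unrestricted Attacker: Computational Hardness

**Theorem 3.** *For every fixed rational $\rho>0$, deciding whether $\mathcal L^*$ is at most a given number is NP-complete. This holds even if $C_d=0$, the thresholds are consecutive integers, and $FP$ is strictly decreasing and strictly convex.*

*Proof.* Membership in NP follows from Lemma 1. For hardness, we reduce from Subset Sum with distinct positive integers $a_1>\dots>a_r$ and target $B\ge0$. This version is NP-complete, since Karp's reduction from Exact Cover maps distinct sets to distinct integers [13].

**1) Construction.** Put $a_0=a_1+1$, $b=r+1$, $\Delta=\{0,\dots,b\}$, and $C_d=0$. Define

$$f(m)=\frac12\sum_{j=m}^ra_j,\qquad Z=(1+\rho)\,b\sum_{i=1}^ra_i,\qquad M=Z+B+\sum_{i=1}^ra_i(\rho b+i).$$

With $C=f(0)$, the rate $FP=f/C$ is strictly decreasing and strictly convex. Note that $M>3\sum_{i\ge1}a_i\ge2f(0)$.

The horizon consists of segments $0,1,\dots,r$, followed by a final timestep of damage $Z$.

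- Segment $0$ begins with one timestep of damage $(1+\rho)M$.
- Segment $i\ge1$ begins with $b$ timesteps of damage $(1+\rho)a_i$.
- Every segment ends with $\lceil b/\rho\rceil$ timesteps of damage $0$.

The instance has polynomial size. We show that the Subset Sum instance is solvable if and only if

$$\mathcal L^*\le L_0:=(1+\rho)M-\frac B2+\sum_{i=0}^rf(i).$$

**2) From a schedule to a subset.** Given a schedule, let $m_i$ be its smallest threshold in segment $i$. Then $TC\ge\sum_{i=0}^rf(m_i)$. We consider two attacks.

The first has $x_1=1$ and earns at least $(1+\rho)M$.

The second has $(1+\rho)x_1=\rho+\min\{m_0,1\}$. It has $(1+\rho)x_k=\rho+m_i/b$ in the damaging timesteps of segment $i\ge1$, it has $x_T=1$, and it pauses everywhere else. In segment $i$, its statistic never exceeds $m_i$ and returns to zero by the end of the segment. Its payoff is therefore

$$M\big(\rho+\min\{m_0,1\}\big)+\sum_{i=1}^ra_i(\rho b+m_i)+Z=(1+\rho)M+E,$$

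where $E=M\min\{m_0,1\}+\sum_{i=1}^ra_i(m_i-i)-B$.

Thus $\mathcal P\ge(1+\rho)M+E^+$. Since $E^+=(E+|E|)/2$,

$$\mathcal L\ge(1+\rho)M-\frac B2+\Big[f(m_0)+\frac M2\min\{m_0,1\}\Big]+\sum_{i=1}^r\Big[f(m_i)+\frac{a_i}2(m_i-i)\Big]+\frac{|E|}2 .$$

The first bracket is at least $f(0)$, with equality only for $m_0=0$. The bracket with index $i$ changes by $(a_i-a_m)/2$ when $m_i$ moves from $m$ to $m+1$. It is therefore at least $f(i)$, with equality exactly for $m_i\in\{i,i+1\}$.

Consequently, $\mathcal L\le L_0$ forces $m_0=0$, $m_i\in\{i,i+1\}$ for all $i\ge1$, and $E=0$. The integers $a_i$ with $m_i=i+1$ then sum to $B$.

**3) From a subset to a schedule.** Suppose that $\sum_{i\in I}a_i=B$. Use threshold $0$ at timestep $1$. Use threshold $m_i=i+\mathbf 1[i\in I]$ at the last damaging timestep of segment $i\ge1$, and threshold $b$ everywhere else. Then $TC=\sum_{i=0}^rf(i)-B/2$.

An attack detected at timestep $1$ earns at most $(1+\rho)M$. Every other attack earns at most $\rho M$ at timestep $1$. If it has $\sigma<T$, its payoff is at most $\rho M+Z\le(1+\rho)M$, because $Z$ is the total damage of segments $1,\dots,r$.

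If it has $\sigma=T$, then it passed the threshold $m_i$ in each segment $i\ge1$. By (1), the sum of $(1+\rho)x_k$ over the damaging timesteps of that segment is at most $\rho b+m_i$. Its payoff is then at most $\rho M+\sum_{i\ge1}a_i(\rho b+m_i)+Z=(1+\rho)M$. Hence $\mathcal L\le L_0$. ∎

### 4.4 Unrestricted Attacker: Approximation Scheme

A dynamic program that moves forward in time would have to remember the whole vector $(s_1(k),\dots,s_K(k))$. We avoid this by guessing how many levels overflow at each timestep. After an overflow, the state of a level equals the threshold, so its earlier history is irrelevant.

**Certificates.** A *certificate* for $\boldsymbol\eta$ assigns a height $h_k\in\{0,\dots,K\}$ to each $k\in\{1,\dots,T-1\}$. We set $h_0=h_T=K$ and $\eta_0=0$. Timestep $k$ is an *$\ell$-checkpoint* if $h_k\ge\ell$.

For $i<j$, let $Q_\ell(i,j,v)$ be the value at time $j$ of the recursion $q(k)=(q(k-1)+u_\ell(k)-\rho)^+$ started from $q(i)=v$. If $i<j$ are consecutive $\ell$-checkpoints, the *credit* of level $\ell$ at time $j$ is

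$$c_\ell(i,j,\eta_i,\eta_j)=\begin{cases}w_\ell\big(Q_\ell(i,j,\eta_i)-\eta_j\big)&\text{if }j<T,\\ 0&\text{if }j=T.\end{cases} \tag{6}$$

The certificate is *valid* if all its credits are nonnegative. Let $\Gamma_n(\boldsymbol\eta,\boldsymbol h)$ be the sum of all credits at times up to $n$.

**Lemma 3.** *Every certificate satisfies $V_n\le\bar{\mathcal D}(n)-\Gamma_n(\boldsymbol\eta,\boldsymbol h)$ for all $n<T$. Every schedule has a valid certificate for which equality holds for all $n<T$ simultaneously.*

*Proof.* Fix a level $\ell$, and let $\tilde s(0)=0$. For $1\le k<T$, put $\tilde q(k)=(\tilde s(k-1)+u_\ell(k)-\rho)^+$. Let $\tilde s(k)=\eta_k$ if $k$ is an $\ell$-checkpoint, and let $\tilde s(k)=\tilde q(k)$ otherwise. The credits of level $\ell$ up to time $n$ then sum to $w_\ell\sum_{k\le n}(\tilde q(k)-\tilde s(k))$. As in (3),

$$\sum_{k\le n}\big(\tilde q(k)-\tilde s(k)\big)=\sum_{k\le n}u_\ell(k)-\sum_{k\le n}\min\{\rho,\ \tilde s(k-1)+u_\ell(k)\}-\tilde s(n).$$

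We have $\tilde s(k)\ge s_\ell(k)$ by induction: at checkpoints because $s_\ell(k)\le\eta_k$, and elsewhere by monotonicity of the recursion. Comparing with (3), the credits of level $\ell$ sum to at most $w_\ell\sum_{k\le n}o_\ell(k)$. Lemma 1 now gives the inequality.

For equality, let $h_k$ be the number of levels with $o_\ell(k)>0$. Since $q_\ell(k)$ is nonincreasing in $\ell$, these are exactly the levels $\ell\le h_k$. Then $\tilde s=s_\ell$ at every level, and the credits at times before $T$ are the positive weighted overflows $w_\ell\,o_\ell(k)$. ∎

**Rounding.** Fix a grid size $\gamma>0$. Put $A(n)=\lceil\bar{\mathcal D}(n)/\gamma\rceil$ and $R=A(T)$. The *rounded value* of a credit $c$ is $\lfloor c/\gamma\rfloor$. Let $\hat\Gamma_n$ be the sum of the rounded credits at times up to $n$, and define

$$\hat{\mathcal P}(\boldsymbol\eta,\boldsymbol h)=\gamma\max_{0\le n<T}\big(A(n+1)-\hat\Gamma_n\big).$$

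Algorithm 2 minimizes $TC+\hat{\mathcal P}$ over all schedules and valid certificates.

**Algorithm 2.** Thresholds against the Unrestricted Attacker

1. Create a table $\mathrm{Cost}(\ell,i,j,\eta_i,\eta_j,y,z)$ for $0\le\ell\le K$, $0\le i<j\le T$, thresholds $\eta_i,\eta_j\in\Delta$ (with $\eta_0=0$), and $y,z\in\{0,\dots,R\}$.
2. Fill the table in order of increasing $\ell$ and, for each $\ell$, increasing $j-i$. Each entry is the least of the following applicable values, or $\infty$ if none applies.
   - *Base.* If $\ell=0$, $j=i+1$, $y=0$, and $A(j)\le z$, the value
   $$f(\eta_j)+C_d\,\mathbf 1[i>0,\ \eta_i\ne\eta_j].$$
   - *Descend.* If $\ell\ge1$ and $c=c_\ell(i,j,\eta_i,\eta_j)$ satisfies $0\le\lfloor c/\gamma\rfloor\le y$, the value
   $$\mathrm{Cost}(\ell-1,i,j,\eta_i,\eta_j,\,y-\lfloor c/\gamma\rfloor,\,z).$$
   - *Split.* For each $m$ with $i<m<j$, each $\eta_m\in\Delta$, and each $y_1\in\{0,\dots,y\}$, the value
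   $$\mathrm{Cost}(\ell,i,m,\eta_i,\eta_m,y_1,z)+\mathrm{Cost}(\ell,m,j,\eta_m,\eta_j,\,y-y_1,\,\min\{R,z+y_1\}).$$
3. Minimize $\mathrm{Cost}(K,0,T,0,\eta_T,y,z)+\gamma z$ over $\eta_T$, $y$, and $z$. Return the schedule obtained by following the minimizing choices.

**Theorem 4.** *Algorithm 2 returns a schedule with $\mathcal L(\boldsymbol\eta)\le\mathcal L^*+\gamma T^2$. If the damages and thresholds are integers, $\rho=p/p'$ for positive integers $p$ and $p'$, and $\gamma=1/(p+p')$, then the schedule is optimal.*

*Proof.* We first identify the entries of the table, and then we bound the rounding error.

**1) Meaning of the table.** Fix $\ell,i,j,\eta_i,\eta_j$. A *filling* assigns a threshold in $\Delta$ and a height in $\{0,\dots,\ell\}$ to every timestep strictly between $i$ and $j$. We treat $i$ and $j$ as checkpoints of levels $1,\dots,\ell$. By (6), a filling determines all credits of these levels at times in $(i,j]$. Its cost is

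$$\sum_{k=i+1}^j\Big(f(\eta_k)+C_d\,\mathbf 1[k>1,\ \eta_{k-1}\ne\eta_k]\Big).$$

We claim that $\mathrm{Cost}(\ell,i,j,\eta_i,\eta_j,y,z)$ is the least cost of a filling with the following two properties.

- (a) Its credits are nonnegative, and their rounded values sum to $y$.
- (b) For every $n$ with $i\le n<j$, the number $A(n+1)$ minus the sum of its rounded credits at times in $(i,n]$ is at most $z$.

We argue by induction in the order in which the table is filled. The fillings fall into three cases.

If $\ell=0$ and $j=i+1$, there is only one filling, and it has no credits. This is *Base*.

Suppose that $\ell\ge1$ and no interior timestep has height $\ell$. Then $i$ and $j$ are consecutive $\ell$-checkpoints, so level $\ell$ contributes the single credit $c_\ell(i,j,\eta_i,\eta_j)$. This credit occurs at time $j$, so it does not affect (b). Removing it leaves a filling with parameter $\ell-1$, and every such filling arises in this way. This is *Descend*.

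In the remaining case, some interior timestep $m$ has height $\ell$. Then $m$ is a checkpoint of all the levels $1,\dots,\ell$. The filling consists of $\eta_m$ and two independently chosen fillings, of $(i,m)$ and $(m,j)$, whose costs and credits add. Let $y_1$ be the sum of the rounded credits of the left filling. For $n<m$, property (b) is the same property of the left filling. For $n\ge m$, it is property (b) of the right filling with bound $z+y_1$. Any bound of at least $R$ holds automatically, since $A(n+1)\le R$ and credits are nonnegative. So the bound can be capped at $R$. This is *Split*, and the claim follows.

For $\ell=K$, $i=0$, and $j=T$, a filling with nonnegative credits, together with $\eta_T$, is exactly a schedule with a valid certificate. Its cost is $TC$. By Lemma 3 and $V_{T-1}\ge0$, its credits sum to at most $\bar{\mathcal D}(T)$, so $y\le R$. Also, $\hat{\mathcal P}/\gamma\in\{0,\dots,R\}$. Step 3 therefore finds a pair $(\boldsymbol\eta,\boldsymbol h)$ that minimizes $TC+\hat{\mathcal P}$ over all schedules and valid certificates.

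**2) Rounding error.** We round damage up and credits down. So (2) and Lemma 3 give $\mathcal P(\boldsymbol\eta)\le\hat{\mathcal P}(\boldsymbol\eta,\boldsymbol h)$.

Let $\boldsymbol\eta^*$ be an optimal schedule, and let $\boldsymbol h^*$ be its tight certificate from Lemma 3. Each expression $A(n+1)-\hat\Gamma_n$ involves at most $1+K(T-1)\le T^2$ roundings. Hence $\hat{\mathcal P}(\boldsymbol\eta^*,\boldsymbol h^*)\le\mathcal P(\boldsymbol\eta^*)+\gamma T^2$, and

$$\mathcal L(\boldsymbol\eta)\le TC(\boldsymbol\eta)+\hat{\mathcal P}(\boldsymbol\eta,\boldsymbol h)\le TC(\boldsymbol\eta^*)+\hat{\mathcal P}(\boldsymbol\eta^*,\boldsymbol h^*)\le\mathcal L^*+\gamma T^2 .$$

In the integer case, each $Q_\ell(i,j,\eta_i)-\eta_j$ is a multiple of $1/p'$, and each $w_\ell$ is a multiple of $p'/(p+p')$. All credits and all values $\bar{\mathcal D}(n)$ are then multiples of $\gamma$, so the rounding is exact. ∎

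**Proposition 2.** *Algorithm 2 runs in $O(T^4|\Delta|^3R^3)$ time.*

*Proof.* The values (6) can be precomputed in $O(KT^2|\Delta|^2)$ time. The table has $O(KT^2|\Delta|^2R^2)$ entries, and each is a minimum of $O(T|\Delta|R)$ values. Finally, $K\le T$. ∎

In the integer case $R=(p+p')\bar{\mathcal D}(T)$, so the exact algorithm is pseudo-polynomial. For general rational input, we obtain the following.

**Corollary 2.** *For every $\varepsilon\in(0,1]$, a schedule with*

$$\mathcal L(\boldsymbol\eta)\le\mathcal L^*+\varepsilon\mathcal D_{\max}\le(1+\varepsilon)\mathcal L^*$$

*can be computed in $O(T^{13}|\Delta|^3/\varepsilon^3)$ time. Here $\rho$, $C_d$, and $FP$ are part of the input.*

*Proof.* Take $\gamma=\varepsilon\mathcal D_{\max}/T^2$, so that $R\le T^3/\varepsilon+1$. By (2), we have $\mathcal L^*\ge\mathcal D_{\max}$. All numbers used by the algorithm have polynomial bit length. ∎

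## 5 Numerical Results

We compare the three attackers on an instance that can be checked by hand.

**System Model.** Let $T=8$, $\rho=1$, and $\mathcal D=(2,4,6,8,8,6,4,2)$, so that the total damage is $40$. Let $\Delta=\{0,8\}$, $f(0)=10$, $f(8)=0$, and $C_d=0$. Threshold $8$ is never exceeded, so a schedule is just a set of *strict* timesteps with threshold $0$. With no strict timestep, the loss is $40$ against every attacker.

**One Strict Timestep.** Suppose that only timestep $k$ is strict. The uninterrupted attacker earns $\max\{\bar{\mathcal D}(k),\,40-\bar{\mathcal D}(k)\}$. There are four levels, each of weight $1$, so the covert attacker earns $40$ minus the total overflow at $k$. The unrestricted attacker earns the larger of the covert payoff and $\bar{\mathcal D}(k)$. Table 2 lists these values.

**Table 2.** Attacker's payoff with one strict timestep. Row minima are in bold.

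| Strict timestep $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| Total overflow | 1 | 3 | 6 | 10 | 14 | 16 | 16 | 15 |
| Uninterrupted | 38 | 34 | 28 | **20** | 28 | 34 | 38 | 40 |
| Unrestricted | 39 | 37 | 34 | 30 | **28** | 34 | 38 | 40 |
| Covert | 39 | 37 | 34 | 30 | 26 | **24** | **24** | 25 |

More strict timesteps do not help. An attacker that can pause always earns at least $\beta\cdot40=20$, so two or more strict timesteps give a loss of at least $40$. Against the uninterrupted attacker, two give a loss of at least $20+40/3$, and three or more give at least $38$. The bold entries are therefore globally optimal, with losses $30$, $38$, and $34$, respectively.

**Comparison.** The three attackers call for different schedules. The schedule designed for uninterrupted attacks promises to reduce the loss from $40$ to $30$. Against either attacker that can pause, its loss is $40$, so the promised saving disappears. The optimal schedules against the covert attacker are strict only after the peak, in line with Theorem 2.

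## 6 Related Work

The damage function, the switching cost, and the detection rule for uninterrupted attacks are due to Ghafouri et al. [1]. The journal version [2] adds attack types, but an attack is still specified by a type and a starting time.

Attacks that keep a detector below its threshold have been studied extensively. Cárdenas et al. [3] construct such attacks against the nonparametric CUSUM detector, and Urbina et al. [4] study the trade-off between their impact and false alarms. Kurt et al. [5] analyze on-off attacks against CUSUM.

The closest game-theoretic work is by Umsonst and Sandberg [6], who extend the *fixed*-threshold game of [1] to stealthy attacks. Umsonst et al. [7] randomize the threshold and analyze a period during which it stays constant. Niu and Clark [8] choose time-varying thresholds in a control problem without a false-alarm cost. These papers treat plant dynamics that we summarize in $\mathcal D$. To our knowledge, no earlier work determines the complexity of choosing a time-varying CUSUM threshold, with false-alarm and switching costs, against an attacker who can pause.

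Several of our tools are classical. The covert attacker's program is a form of the warehouse problem [9], and Lemma 1 is an explicit instance of the level decomposition behind Edmonds' greedy algorithm [10]. Dualizing the follower's program, as in Lemma 2, is standard in interdiction [11]. Splitting an interval at its highest point is the Cartesian tree recursion [12], and the rounding follows the pattern of knapsack approximation schemes [14]. Our contributions are the results on the defender's problem, including the simultaneous certificate of Lemma 3 and the dynamic program built on it.

## 7 Concluding Remarks

We studied adaptive thresholds against attackers that can pause or throttle. If the attacker must remain undetected, an optimal schedule can be computed in $O(T^2|\Delta|)$ time. With free threshold changes, it needs to be tight only where damage is about to fall and at the end of the horizon. If the attacker may also accept detection, the problem is NP-hard, but it has a pseudo-polynomial exact algorithm and a fully polynomial-time approximation scheme.

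Three questions remain open. 1) The exponent in Corollary 2 is large. For long horizons, Algorithm 1 with the guarantee of Corollary 1 is the practical choice, and a faster scheme would be useful. 2) Our theorems allow fractional intensities, and we have not determined the complexity when $x_k\in\{0,1\}$ is required. 3) Like [1], we treat detection as deterministic and false-alarm costs as additive over time. We make no claim about a noisy statistic.
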